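\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PW}{P_{\mathrm{WOR}}}
\newcommand{\JW}{J^{\mathrm{WOR}}_{K}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator*{\avg}{avg}

\title{Uncorrected Sample Reuse for the Plackett--Luce\\
Best-of-$K$ Objective: Convergence and the Threshold $n=2K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jolly and Xavier showed that the i.i.d.\ Max@$K$ gradient weights are biased when the
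pool of $n$ candidates is drawn without replacement. They built an unbiased replacement
whose terms have finite variance exactly when $n\ge2K$. We ask what a policy learns if
the bias is left in. We treat stochastic training of a flat softmax policy with the
leave-one-out weights and Robbins--Monro steps, from any initialization. The mean update
need not be a gradient field, and it can decrease the coupled objective $\JW$.
Nevertheless, if $n<2K$ then $\JW$ converges almost surely to the largest reward, for
every reward vector. For every $n$, barring a reward tie at one rank, the policy converges
to an explicit distribution on exactly the $n-K+1$ best items (Theorem~\ref{thm:limit}).
With distinct rewards, the regret at training time $t$ is asymptotic to a positive
constant times $t^{-\max(2K-n,0)}$. Uncorrected training therefore reaches the optimum
\emph{if and only if} $n<2K$, the range in which the corrected terms have infinite
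variance. A second transition occurs at $n\asymp K^2$. The worst-case limiting regret is
$e^{-(1+o(1))K^2/n}$ for $K\ll n\ll K^2$, and the worst-case fraction of the optimal reward
attained is $\Theta(\min\{1,K/\sqrt n\})$ (Theorem~\ref{thm:price}). Finally, when the best
item is unique, centering the weights within the pool restores convergence for every $n$,
without inclusion probabilities (Proposition~\ref{prop:center}).
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that decodes $K$ distinct candidates by Gumbel-Top-$K$ or Stochastic Beam Search
\citep{kool2019}, and keeps the best one, earns on average
\[
\JW=\sum_{|S|=K}\PW(S)\max_{i\in S}R_i ,
\]
where $\PW$ is the Plackett--Luce law of the unordered draw. A simple way to train such a
system is to decode a pool of $n\ge K$ distinct candidates and pass it to the Max@$K$
update of \citet{pkpo}, which was designed for independent samples. \citet{jx2026} prove
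that the resulting gradient estimate is biased, and they replace it by a rank-conditioned
Horvitz--Thompson estimator. Every nonzero term of their estimator is square-integrable if
$n\ge2K$, and none is if $n<2K$.

\paragraph{The gap.}
Their analysis concerns one step. It does not say whether the bias changes the policy that
training produces, and their evidence can be read in two ways. The uncorrected update has
cosine $1$ with the true gradient in their closed-form example, and at least $0.926$ in
their numerical sweep. This suggests that the bias only rescales the step. On the other
hand, its relative error is largest as $K/n\to1$, from which they conclude that small
pools have the greatest need of a correction. We ask: \emph{where does uncorrected
training end, and how does the answer depend on the pool size?}

\paragraph{Gradient error and limiting regret are different quantities.}
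Neither reading predicts the limit. Small pools turn out to be safe and large pools are
not. The reason is a count. The leave-one-out weights give nothing to the $K-1$ worst
members of a pool. Since a pool cannot repeat an item, $n-K+1$ different items keep
receiving weight however peaked the policy becomes. A draw of $K$ distinct items exhausts
these survivors, and so surely contains the best one, exactly when $n-K+1\le K$. The work
lies in proving that the dynamics settle, and on the right items, although the objective
is not monotone along them.

\paragraph{This note.}
For a flat softmax policy with fixed rewards we prove:
\begin{itemize}
\item almost sure convergence of $\JW$ to the optimum when $n<2K$, for all rewards and
all initializations (Theorem~\ref{thm:limit}(i));
\item a closed form for the limiting policy at every $n$, and the exact order of the
regret, which shows that for $n\ge2K$ \emph{every} instance with distinct rewards ends
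strictly below the optimum (Theorem~\ref{thm:limit}(ii), Corollary~\ref{cor:rate});
\item matching bounds on the worst-case limiting regret, which is exponentially small for
$n\ll K^2$ and tends to the whole reward range for $n\gg K^2$
(Theorem~\ref{thm:price}); and
\item a repair by centering, which uses no sampling probabilities
(Proposition~\ref{prop:center}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Objective and sampler.}
Items $1,\dots,M$ have fixed rewards $R_1\ge\dots\ge R_M$ and probabilities
$p_i=e^{\theta_i}/\sum_je^{\theta_j}$. Throughout,
\[
2\le K\le n<M,\qquad m:=n-K+1 .
\]
The \emph{regret} is $R_1-\JW$. For a set $S$ of any size,
\begin{equation}
\PW(S)=\sum_{\sigma}\prod_{l=1}^{|S|}
\frac{p_{\sigma_l}}{\sum_{k\notin\{\sigma_1,\dots,\sigma_{l-1}\}}p_k},
\label{eq:pl}
\end{equation}
where $\sigma$ ranges over the orderings of $S$. Equivalently, $\PW(S)$ is the
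probability that $S$ indexes the $|S|$ smallest of independent exponential clocks $T_i$
with rates $p_i$. The \emph{pool} $P$ is such a draw of size $n$.

\paragraph{The uncorrected update.}
Put $w_i(P)=0$ for $i\notin P$. For $i\in P$ define the weight below, and then the update:
\begin{equation}
w_i(P)=\binom nK^{-1}\!\!\sum_{\substack{A\subseteq P,\ i\in A\\|A|=K}}
\Big(\max_{k\in A}R_k-\max_{k\in A\setminus\{i\}}R_k\Big),
\qquad
\widehat g=\sum_{i\in P}w_i(P)\,\nabla_\theta\log p_i .
\tag{$\star$}
\end{equation}
These are the weights of \citet{pkpo} with the subset leave-one-out baseline, the variant
that \citet{jx2026} call iid-SubLOO. The mean update is
\begin{equation}
g_i=a_i-\alpha p_i,\qquad a_i:=\E[w_i(P)],\qquad \alpha:=\sum_ia_i ,
\label{eq:mean}
\end{equation}
so $\sum_ig_i=0$.

\paragraph{Training.}
From an arbitrary $\theta^{(0)}\in\mathbb R^M$, draw a fresh pool at each step and set
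$\theta^{(\nu+1)}=\theta^{(\nu)}+\eta_\nu\widehat g^{(\nu)}$. The steps $\eta_\nu>0$ are
deterministic, with $\sum\eta_\nu=\infty$ and $\sum\eta_\nu^2<\infty$. \emph{Training time}
is $t_\nu=\sum_{l<\nu}\eta_l$, and $\theta(t):=\theta^{(\nu)}$ for
$t_\nu\le t<t_{\nu+1}$. The quantities $p$, $a$, $\alpha$, $g$ and $\JW$ are evaluated at
$\theta(t)$. Positive constants $c,C$ may change from line to line. They may depend on the
instance and on the sample path, but never on $t$.

\paragraph{Three tools.}
The first describes the weights, the second compares neighboring pools, and the third
removes the sampling noise.

\begin{lemma}[weights]
\label{lem:weights}
For $i\in P$,
\begin{equation}
w_i(P)=\binom nK^{-1}\int_{-\infty}^{R_i}\binom{|\{k\in P:R_k\le u\}|}{K-1}\,du .
\label{eq:layer}
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] $w_i(P)>0$ if and only if $P$ contains $i$ and at least $K-1$ items of strictly
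smaller reward;
\item[(b)] there is $\beta\in(0,1)$ such that $w_j(P)\le\beta w_i(P)$ whenever $i\in P$ and
$R_j<R_i$.
\end{itemize}
\end{lemma}

\begin{proof}
The summand in $(\star)$ is the length of $\{u:\max_{A\setminus\{i\}}R\le u<R_i\}$.
Counting the sets $A$ for each $u$ gives \eqref{eq:layer}, and (a) follows. In (b), if
$w_j(P)>0$ then the integrand is positive on $[R_j,R_i)$, so $w_i(P)>w_j(P)$. There are
finitely many triples $(P,i,j)$.
\end{proof}

\begin{lemma}[exchange]
\label{lem:swap}
Let $k\in P$, $i\notin P$ and $P'=(P\setminus\{k\})\cup\{i\}$. If $p_k\le Lp_i$ with
$L\ge1$, then
\[
\PW(P)\le L^{n-1}\,\frac{p_k}{p_i}\,\PW(P').
\]
\end{lemma}

\begin{proof}
Replace $k$ by $i$ in each ordering in \eqref{eq:pl}. The numerator is multiplied by
$p_i/p_k$. The first denominator is $1$. Each later denominator is unchanged or has its
summand $p_i$ replaced by $p_k$, so it grows by a factor of at most $L$.
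\end{proof}

\begin{lemma}[noise removal]
\label{lem:noise}
Almost surely there is a Lipschitz path $x:[0,\infty)\to\mathbb R^M$ with
$\dot x(t)=g(\theta(t))$ for almost every $t$, and $x(t)-\theta(t)\to0$. The same holds
for any bounded stochastic update and its conditional mean.
\end{lemma}

\begin{proof}
The martingale $N_\nu=\sum_{l<\nu}\eta_l(\widehat g^{(l)}-g(\theta^{(l)}))$ is bounded in
$L^2$, so it converges almost surely to some $N_\infty$. Put
$x(t)=\theta^{(0)}+N_\infty+\int_0^tg(\theta(u))\,du$. For $t_\nu\le t<t_{\nu+1}$,
\[
x(t)-\theta(t)=N_\infty-N_\nu+(t-t_\nu)\,g(\theta^{(\nu)})\longrightarrow0 .\qedhere
\]
\end{proof}

All later arguments are deterministic statements about such a path, and differential
inequalities hold almost everywhere. We use two consequences repeatedly: $\sum_ix_i$ is
constant, and $p_j/p_i$ equals $e^{x_j-x_i}$ up to a factor that lies in $[c,C]$ and tends
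to $1$.

\section{What one step shows (and what it does not)}
\label{sec:step}

Two examples show that alignment with the true gradient is a poor guide to the limit. The
first also explains why we keep the baseline in $(\star)$.

\begin{observation}[without the baseline, an aligned update stalls]
\label{obs:stall}
Drop the subtracted term in $(\star)$, take $R=(1,0,\dots,0)$, and start the mean flow
$\dot\theta=\E[\widehat g]$ at $\theta=0$. For every $n\ge K$, $p_1\to1/K$. In the example
of \citet{jx2026}, where $M=3$, $K=n=2$ and the initial update is $\frac45\nabla\JW$, the
objective stalls at $5/6$. As $M\to\infty$ the limiting objective tends to $1-(1-1/K)^K$.
\end{observation}

\begin{proof}
All weights vanish if $1\notin P$. Otherwise item $1$ has weight $K/n$ and the weights sum
to $K^2/n$. Hence $\dot\theta_1=\frac Kn\Pr(1\in P)(1-Kp_1)$. By symmetry each other logit
moves at rate $-\dot\theta_1/(M-1)$, so $p_1\to1/K$. At $p=(\frac12,\frac14,\frac14)$ a
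draw of two items misses item $1$ with probability $\frac12\cdot\frac13$. For large $M$,
removing fewer than $K$ zero-reward items changes the remaining mass by $o(1)$, which
gives the last claim.
\end{proof}

\begin{observation}[with the baseline, the update can point downhill]
\label{obs:down}
For $K=n=2$ and $R=(2,1,0)$, the field $g$ is not the gradient of any function, and
$\langle g,\nabla\JW\rangle<0$ on a nonempty open set.
\end{observation}

\begin{proof}
Fix $z=p_1/(p_1+p_2)$ and let $\theta_3\to\infty$. By \eqref{eq:pl}, the probabilities of
$\{1,3\}$, $\{2,3\}$ and $\{1,2\}$ converge to $z$, $1-z$ and $0$, together with their
first derivatives. Thus $g\to(2z,\,1-z,\,-1-z)$ and $\nabla\JW\to z(1-z)(1,-1,0)$. The
inner product tends to $z(1-z)(3z-1)$, which is negative for $z<\frac13$. Also
$\partial g_1/\partial\theta_2\to-2z(1-z)$, whereas
$\partial g_2/\partial\theta_1\to-z(1-z)$.
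\end{proof}

\section{Convergence (Theorem 1)}
\label{sec:limit}

Call $H=\{1,\dots,m\}$ the \emph{head} and the remaining $M-m\ge K$ items the \emph{tail}.
Let $b$ be the expected largest reward in a uniformly random $(K-1)$-subset of the tail.
Put $\Delta_j=R_j-R_{j+1}$ for $j<m$ and $\Delta_m=R_m-b$, and define
\begin{equation}
B_j=\binom{n-j}{K-1},\qquad
v_i=\sum_{j=i}^mB_j\Delta_j,\qquad
V=\sum_{i=1}^mv_i,\qquad
p^*_i=\frac{v_i}{V}\quad(i\le m).
\label{eq:pstar}
\end{equation}
Set $p_j^*=0$ on the tail. If $R_m>R_{m+1}$ then $p_i^*>0$ throughout the head.

\begin{theorem}[limit of uncorrected training]
\label{thm:limit}
From every initialization, the following hold almost surely as $t\to\infty$.
\begin{itemize}
\item[(i)] If $n<2K$, then $\JW\to R_1$. No condition on the rewards is needed.
\item[(ii)] For every $n$, if $R_m>R_{m+1}$ then $p\to p^*$, and each tail item $j$
satisfies
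\[
t\,p_j\longrightarrow\frac{m}{MV}\binom nK .
\]
\end{itemize}
\end{theorem}

If fewer than $K$ items have reward below $R_1$, then $\JW\equiv R_1$ and the hypothesis
of (ii) fails. So assume that at least $K$ do. Some pool then carries positive weight, and
\begin{equation}
\int_0^\infty\alpha\,dt=\infty .
\label{eq:alpha}
\end{equation}
Indeed $\|g\|_1\le2\alpha$, so a finite integral would keep $\theta$ bounded, and then
$\alpha\ge c$.

The proof rests on two lemmas, each proved by induction from the lowest reward upward. The
first says that a worse item cannot run away from a better one.

\begin{lemma}[order up to constants]
\label{lem:order}
If $R_j<R_i$, then $\sup_t(x_j-x_i)<\infty$.
\end{lemma}

\begin{proof}
Fix $i$, write $\rho_j=e^{x_j-x_i}$, and let $\gamma=1-\beta$. For each $j$ with $R_j<R_i$
we construct a bounded, locally Lipschitz function $U_j$ such that
\begin{equation}
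\rho_j\le U_j,\qquad \dot U_j\le-\gamma a_iU_j+C\alpha p_i .
\label{eq:U}
\end{equation}
Suppose this has been done for every $k$ in $D=\{k:R_k<R_j\}$, which may be empty. In
particular $p_k\le Cp_i$ for $k\in D$.

\emph{Comparing mean weights.} By Lemma~\ref{lem:weights}(b), pools that contain $i$
contribute at most $\beta a_i$ to $a_j$. Now let $i\notin P$ and $w_j(P)>0$. Then $P$
contains at least $K-1\ge1$ items of $D$. Exchange one of them, $k$, for $i$. The new pool
$P'$ contains $j$ and at least $K-2$ items of $D$, so $w_i(P')>0$, and hence
$\PW(P')\le Ca_i$. Lemma~\ref{lem:swap} gives $\PW(P)\le C\rho_ka_i$. Summing over the
finitely many pools, there is a constant $C_0$ with
\[
a_j\le\Big(\beta+C_0\sum_{k\in D}U_k\Big)a_i .
\]

\emph{Absorbing the excess.} By \eqref{eq:mean} and $p_j\ge c\rho_jp_i$,
\[
\dot x_j-\dot x_i\le-\gamma a_i+C_0a_i\sum_{k\in D}U_k+\alpha p_i(1-c\rho_j).
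\]
Let $F=x_j-x_i+(C_0/\gamma)\sum_{k\in D}U_k$. The inequalities \eqref{eq:U} for $k\in D$
cancel the middle term, leaving
\[
\dot F\le-\gamma a_i+\alpha p_i(C-c\rho_j).
\]
The difference $F-\log\rho_j$ is nonnegative and bounded. So $\dot F\le0$ whenever $F$ is
large, and $F$ is bounded above. Thus $U_j=e^F$ is bounded and satisfies \eqref{eq:U}.
\end{proof}

The second lemma makes the count in the introduction rigorous.

\begin{lemma}[crowding out]
\label{lem:crowd}
Let $r<R_1$, let $G_+=\{i:R_i>r\}$, and let $G_0$ be a nonempty set of items of reward
$r$. If $|G_+|+|G_0|>m$, then $\min_{j\in G_0}p_j\to0$.
\end{lemma}

\begin{proof}
Write $G=G_+\cup G_0$. An item $l$ with $R_l<r$ has more than $m$ strictly better items.
By induction on the reward level, applied to the singleton $\{l\}$, we have $p_l\to0$ for
every such $l$. Put
\[
d=\avg_{j\in G_0}x_j-\avg_{i\in G_+}x_i .
\]
Fix $L>0$ and consider only the times at which $d\ge-L$. Constants may now depend on $L$.

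\emph{All of $G$ is heavy.} The number $d$ is the average of the differences $x_j-x_i$
over $j\in G_0$ and $i\in G_+$. Each is bounded above by Lemma~\ref{lem:order}, so at
these times each is also bounded below. The logits in $G$ are therefore within a constant
of $x_1$. All other logits are at most $x_1+C$, again by Lemma~\ref{lem:order}. Hence
$p_i\ge c$ for all $i\in G$.

\emph{Items outside $G_+$ receive negligible weight.} Let $k\notin G_+$ and $w_k(P)>0$.
Besides $k$, the pool contains at least $K-1$ items of reward below $r$. It therefore
contains at most $m$ items of $G$, and misses some $i\in G$. Choose $i\in G_+$ if possible.
Exchange for $i$ an item $l\in P$ with $R_l<r$. The new pool $P'$ contains an item of $G_+$
and at least $K-1$ items outside $G_+$. It carries positive weight, so
$\PW(P')\le C\alpha$. Lemma~\ref{lem:swap} gives $\PW(P)\le Cp_l\alpha$. Thus
$a_k=o(\alpha)$ for every $k\notin G_+$.

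\emph{The drift.} For $j\in G_0$ we obtain $\dot x_j\le-(c-o(1))\alpha$. Also
\[
\sum_{i\in G_+}\dot x_i=\sum_{k\notin G_+}(\alpha p_k-a_k)\ge-o(\alpha).
\]
So $\dot d\le-c\alpha$ at all sufficiently late times with $d\ge-L$. By \eqref{eq:alpha},
eventually $d\le-L$. As $L$ was arbitrary, $d\to-\infty$. Finally
$\min_{j\in G_0}p_j\le Ce^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(i)]
By Lemma~\ref{lem:order}, the items of reward $R_1$ have total probability at least $c$.
Let $S$ be a $K$-set containing none of them. Let $r$ be its least reward, and let
$G_0=\{j\in S:R_j=r\}$. Then $G_+\cup G_0$ contains $S\cup\{1\}$, and $K+1>m$ because
$n<2K$. Lemma~\ref{lem:crowd} gives $\min_{j\in S}p_j\to0$. For $S$ to be drawn, each of
its clocks must precede all the optimal clocks. Hence $\PW(S)\le C\min_{j\in S}p_j\to0$.
Only such sets $S$ contribute to the regret.
\end{proof}

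\begin{proof}[Proof of Theorem~\ref{thm:limit}(ii)]
Each tail item $j$ has at least $m$ strictly better items, so $p_j\to0$ by
Lemma~\ref{lem:crowd}.

\emph{The whole head survives.} Let $i\in H$. By Lemma~\ref{lem:order}, $T_i$ precedes all
tail clocks with probability at least $c$, and in that case $i\in P$. Every pool contains
at least $K-1$ tail items, so then $w_i(P)>0$. Thus $\alpha\ge a_i\ge c$. Consider
$\xi=\avg_Hx-\min_Hx$. When $\xi$ is large, a minimizing item $i$ has small $p_i$, so
$\dot x_i\ge c/2$. On the other hand,
\[
\sum_{i\in H}\dot x_i=\sum_{j\notin H}(\alpha p_j-a_j)\le o(1).
\]
Hence $\xi$ is bounded. The head logits stay within a constant of one another, and
$p_i\ge c$ on $H$.

\emph{The tail becomes uniform.} If $w_j(P)>0$ for a tail item $j$, then $P$ contains at
least $K$ tail items. So it contains a tail item $k\ne j$ and misses some $i\in H$. Since
\[
\Pr(T_j<T_i,\ T_k<T_i)\le p_jp_k\E[T_i^2]=2p_jp_k/p_i^2,
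\]
we get $a_j=o(p_j)$. With $Z=\sum_le^{x_l}$, this yields
\begin{equation}
\dot x_j=-(1+o(1))\,\alpha p_j,\qquad
\frac{d}{dt}e^{-x_j}=(1+o(1))\,\frac\alpha Z\qquad(j\notin H).
\label{eq:tail}
\end{equation}
The tail logits are thus eventually decreasing. If all were bounded, then conservation of
$\sum_lx_l$ and boundedness of $\xi$ would make $x$ bounded, contradicting $p_j\to0$. So
$\int_0^\infty\alpha/Z\,dt=\infty$, and $e^{-x_j}\sim\int_0^t\alpha/Z\,du$ for every tail
item. The ratio of any two tail probabilities therefore tends to $1$.

\emph{The mean weights converge.} It follows that the pool converges in law to $H\cup Q$,
where $Q$ is a uniform $(K-1)$-subset of the tail. For this pool the integrand in
\eqref{eq:layer} equals $B_j$ on $[R_{j+1},R_j)$ for $j<m$. It equals $B_m=1$ on
$[\max_QR,R_m)$ and vanishes below that interval. Hence
\[
\alpha\to\alpha^*:=V\Big/\binom nK,\qquad a_i\to\alpha^*p_i^*\quad(i\in H).
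\]

\emph{The head converges.} Let $\tilde p$ be the softmax of $(x_i)_{i\in H}$. Then
$p_i=\tilde p_i+o(1)$ and $\dot x_i=\alpha^*(p_i^*-\tilde p_i)+o(1)$ on $H$. Put
$z_i=x_i-\log p_i^*$, $\omega=\max_Hz-\min_Hz$ and $\mu=\min_Hp^*$. Since
$\tilde p_i/p_i^*=e^{z_i}/\sum_{l\in H}p_l^*e^{z_l}$, this ratio is at least $1$ at a
maximizer of $z$ and at most $1/(1+\mu(e^\omega-1))$ at a minimizer. Therefore
\[
\dot\omega\le-\alpha^*\mu\Big(1-\frac1{1+\mu(e^\omega-1)}\Big)+o(1).
\]
So $\omega\to0$, and $p\to p^*$.

\emph{The rate.} Let $y=\avg_{i\in H}x_i-\avg_{j\notin H}x_j$, and let $\bar p$ be the
geometric mean of $p_1^*,\dots,p_m^*$. Every tail probability is $(\bar p+o(1))e^{-y}$. By
\eqref{eq:tail} and $\sum_l\dot x_l=0$,
\[
\dot y=(1+o(1))\Big(\frac{M-m}{m}+1\Big)\alpha^*\bar p\,e^{-y}.
\]
Thus $e^y\sim(M/m)\alpha^*\bar p\,t$, and $t\,p_j\to m/(M\alpha^*)$.
\end{proof}

\begin{corollary}[exact order of the regret]
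\label{cor:rate}
Suppose $R_1>R_2$ and $R_m>R_{m+1}$. There is a constant $C^*\in(0,\infty)$, depending only
on $R$, $K$ and $n$, such that almost surely
\[
R_1-\JW\;\sim\;C^*\,t^{-\max(2K-n,\,0)} .
\]
In particular, $\JW\to R_1$ if and only if $n<2K$.
\end{corollary}

\begin{proof}
The regret is the sum of $\PW(S)(R_1-\max_SR)$ over the $K$-sets $S$ that omit item $1$,
and every term is positive. For such a set, each denominator in \eqref{eq:pl} converges to
a limit that is at least $p_1^*$. If $S$ has $\ell$ tail items,
Theorem~\ref{thm:limit}(ii) shows that $t^\ell\PW(S)$ has a positive deterministic limit.
Only $m-1$ head items are available, so the least possible $\ell$ is
$\max(K-m+1,0)=\max(2K-n,0)$. It is attained because the tail has at least $K$ items.
\end{proof}

\begin{remark}[binary rewards]
If the rewards take only two values, then $\JW\to R_1$ for every $n$. The size condition
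in Lemma~\ref{lem:crowd} was used only to show that $a_k=o(\alpha)$ outside $G_+$, and
here $a_k=0$ for those items. So every low-reward probability tends to zero. A positive
limiting regret requires at least three reward values.
\end{remark}

\section{The price of a large pool (Theorem 2)}
\label{sec:price}

Let $\Reg(K,n)$ be the supremum of the limiting regret over all $M>n$ and all rewards in
$[0,1]$ with $R_1=1$ and $R_m>R_{m+1}$. By \S\ref{sec:limit}, $\Reg(K,n)=0$ exactly when
$n<2K$. Its size beyond that point is governed by
\[
\lambda=\frac{K(K-1)}{n-1}.
\]

\begin{theorem}[worst-case limiting regret]
\label{thm:price}
\leavevmode
\begin{itemize}
\item[(i)] If $\lambda\ge1$, then $\Reg(K,n)\le\lambda e^{1-\lambda}$. The exponent is
sharp: if $K/n\to0$ and $K^2/n\to\infty$, then $\Reg(K,n)=e^{-(1+o(1))K^2/n}$.
\item[(ii)] For all $2\le K\le n$,
\[
\frac14\min\Big\{1,\frac K{\sqrt n}\Big\}\;\le\;1-\Reg(K,n)\;\le\;\frac{5K}{\sqrt n}.
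\]
\end{itemize}
\end{theorem}

\begin{proof}
We prove the two upper bounds on the regret here. Appendix~\ref{app:instances} gives the
matching instances. We may assume $n\ge2K$. Let $S$ be a draw of size $K$ from $p^*$, and
let $X=\max_SR$. The limiting objective is $J=\E X$, which is positive.

\emph{The limit has little mass far down the ranking.} For $0\le u<1$ let
$N=|\{i\le m:R_i>u\}|\ge1$. We claim that for every integer $s\ge1$,
\begin{equation}
\sum_{l\ge N+s}p_l^*\;\le\;\frac u{1-u}\cdot\frac nK\,e^{-\lambda s/K}\,p_1^* .
\label{eq:mass}
\end{equation}
The sum is zero unless $N+s\le m$. In that case $R_{N+1}\le u$. Since $B_j$ decreases in
$j$, \eqref{eq:pstar} gives $v_1\ge(1-u)B_N$, and $v_l\le uB_l$ for $N<l\le m$. Moreover
\[
\sum_{l=N+s}^mB_l=\binom{n-N-s+1}{K}\le\frac nKB_{N+s},
\qquad
\frac{B_{j+1}}{B_j}=1-\frac{K-1}{n-j}\le e^{-\lambda/K}.
\]
Together these prove \eqref{eq:mass}.

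\emph{Part (i).} Let $h=\lceil n/K\rceil$. The assumption $\lambda\ge1$ gives $h\le K$. If
$X\le u$, then $S$ consists of $K$ items with indices above $N$, all drawn before item $1$.
At least $h$ of them have index at least $N+K-h+1$. Item $l$ precedes item $1$ with
probability at most $p_l^*/p_1^*$. Markov's inequality and \eqref{eq:mass} give
\[
\Pr(X\le u)\le\frac{e^{-\lambda+\lambda(h-1)/K}}{1-u}\le\frac{e^{1-\lambda}}{1-u},
\]
where the second step uses $h-1\le(n-1)/K$. Hence
\[
1-J=\int_0^1\Pr(X\le u)\,du\le\int_0^1\min\Big\{1,\frac{e^{1-\lambda}}{1-u}\Big\}\,du
=\lambda e^{1-\lambda}.
\]

\emph{Part (ii).} Suppose $J\le\frac14$, and take $u=2J$. The first item drawn has mean
reward at most $J$, so items with reward at most $u$ carry at least half of the mass of
$p^*$. Then \eqref{eq:mass} with $s=1$ gives $p_1^*\ge K/(8nJ)$. On the other hand,
\[
J\ge\Pr(1\in S)\ge1-(1-p_1^*)^K\ge\frac{Kp_1^*}{1+Kp_1^*},
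\]
so $Kp_1^*\le J/(1-J)\le4J/3$. Combining the two bounds gives $J^2\ge3K^2/(32n)$, and hence
$J\ge K/(4\sqrt n)$.
\end{proof}

For fixed $K$, the guaranteed reward thus tends to zero as the pool grows. What holds the
best item back is the term $-\alpha p_i$ in \eqref{eq:mean}. That term disappears if the
weights sum to zero.

\begin{proposition}[centering repairs the limit]
\label{prop:center}
In $(\star)$, replace $w_i(P)$ by $\bar w_i(P)=w_i(P)-\frac1n\sum_{k\in P}w_k(P)$ for
$i\in P$. If $R_1>R_2$, then for every $n\ge K$ and every initialization, almost surely
$1-p_1\le Ce^{-ct}$. In particular $\JW\to R_1$.
\end{proposition}

\begin{proof}[Proof idea]
The best logit never decreases, and it gains on all others whenever item $1$ is in the
pool. Another item can catch up only in pools that omit item $1$ and contain a still worse
item. By Lemma~\ref{lem:swap} and induction on the reward, the probability of such pools
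is integrable in time. Appendix~\ref{app:center} has the details.
\end{proof}

\section{Closed-form values on a finite model}
\label{sec:example}

Table~\ref{tab:example} evaluates Theorem~\ref{thm:limit} and Corollary~\ref{cor:rate} at
$K=2$ for the rewards $(10,4,2,1,0)$, which \citet{jx2026} use in their numerical
certificate. The entries come from the formulas, not from simulation.

The last row can be checked directly. The limiting pool holds the three best items and one
of the other two, whose mean reward is $\frac12$. Summing the positive pairwise reward
differences gives $v=(23.5,\,5.5,\,1.5)$. Only the draw $\{2,3\}$ incurs regret, and it
contributes $6\cdot\frac{33}{61}\big(\frac1{50}+\frac1{58}\big)$.

\begin{table}[ht]
\centering
\caption{Uncorrected training with $K=2$ and $R=(10,4,2,1,0)$.}
\label{tab:example}
\begin{tabular}{cccc}
\toprule
$n$ & limiting policy & each tail probability & regret\\
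\midrule
$2$ & $(1,0,0,0,0)$ & $\sim4/(165t)$ & $\sim1376/(27225t^2)$\\
$3$ & $(5,1,0,0,0)/6$ & $\sim1/(15t)$ & $\sim11/(25t)$\\
$4$ & $(47,11,3,0,0)/61$ & $\sim36/(305t)$ & $\to5346/44225\approx0.121$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\label{sec:related}

\paragraph{(1) Max@$K$ gradient estimators.}
The sample-reuse weights and their baseline are due to \citet{pkpo}; the case $n=K$ also
appears in \citet{tang2025}. \citet{maxpo} study baselines for Max@$K$ under independent
sampling. For pools drawn without replacement, \citet{kool2020} give unbiased gradients of
the mean reward. The closest work is \citet{jx2026}, from which we take the objective, the
sampler and the fact that $(\star)$ is biased. These papers construct estimators. They do
not identify the limit of uncorrected training. Centering within a group is standard
practice \citep{shao2024}; only its guarantee under this sampler is claimed here.

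\paragraph{(2) Convergence of softmax training.}
\citet{agarwal2021} and \citet{mei2020} prove global convergence of exact softmax policy
gradient for the mean reward, and \citet{mei2023} treat unbiased stochastic gradients for
bandits. Conservation of the sum of the logits is a familiar tool in that literature.
Classical theory for inexact gradients \citep{bt2000} assumes a mean direction that is
positively aligned with the gradient, up to vanishing errors.
Observation~\ref{obs:down} rules this out; its test for asymmetry of the Jacobian follows
\citet{nota2020}. Lemma~\ref{lem:noise} is a form of the usual ODE method
\citep{benaim1999}. The nearest limit theorem we know is that of \citet{arnal2025}. They
study uncorrected off-policy REINFORCE with a fixed behavior distribution, and find that
the baseline determines the support of the limit. In our setting the sampling law moves
with the policy, and the weights depend on the whole pool.

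\paragraph{(3) What is added.}
To our knowledge, Theorem~\ref{thm:limit} is the first convergence theorem for the
i.i.d.\ Max@$K$ update on pools drawn without replacement. The formula \eqref{eq:pstar},
the regret exponent $2K-n$, and the two transitions in the limiting regret also appear to
be new.

\section{Discussion and open problems}
\label{sec:discussion}

\begin{itemize}
\item \textbf{The shared threshold.} The variance condition of \citet{jx2026} compares the
rank $n-K+1$ of a background clock with the degree $K$ of an importance weight. Ours
compares the number $n-K+1$ of surviving items with the draw size $K$. The mechanisms
differ, but the ranges are complementary. Whenever uncorrected training has positive
limiting regret, their unbiased gradient has finite variance.
\item \textbf{Ties.} When $n\ge2K$ and $R_m=R_{m+1}$, Lemmas~\ref{lem:order}
and~\ref{lem:crowd} still hold, but we do not identify the limit in general.
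\item \textbf{Finite time.} The results are asymptotic. We give no bound on the time
needed to enter the asymptotic regime, and we do not treat constant step sizes.
\item \textbf{Other parameterizations.} The proofs use one logit per item and plain
stochastic gradient steps. Autoregressive policies, adaptive optimizers and noisy rewards
are not covered.
\end{itemize}

\appendix

\section{Matching instances for Theorem~\ref{thm:price}}
\label{app:instances}

Fix an integer $N$ with $K\le N\le n-K$, and fix $r\in(0,1)$. Give reward $1$ to item $1$,
reward $r$ to the next $N$ items, reward $\varepsilon\in(0,r)$ to any remaining head items,
and reward $0$ to the tail. Then $R_m>R_{m+1}$. As $\varepsilon\to0$, the policy
\eqref{eq:pstar} converges to a distribution on the first $N+1$ items, proportional to
$(\kappa,1,\dots,1)$, where
\[
\kappa=1+\frac{1-r}{r\zeta},\qquad
\zeta=\frac{B_{N+1}}{B_1}=\prod_{l=1}^{K-1}\Big(1-\frac N{n-l}\Big).
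\]
The regret converges too, since a draw that omits item $1$ has all its denominators in
\eqref{eq:pl} bounded below. Therefore
\begin{equation}
\Reg(K,n)\ge(1-r)\prod_{l=0}^{K-1}\frac{N-l}{N-l+\kappa}.
\label{eq:instance}
\end{equation}

\emph{Sharpness in (i).} Suppose $K/n\to0$ and $K^2/n\to\infty$. Take
$N=K+\lceil n/K\rceil$. Then $N\sim K$, and $N\le n-K$ eventually. Take $r=1/(1+\zeta)$, so
that $\kappa=2$ and $1-r\ge\zeta/2$. The product in \eqref{eq:instance} telescopes, giving
\[
\Reg(K,n)\ge\frac\zeta2\cdot\frac{(N-K+1)(N-K+2)}{(N+1)(N+2)}.
\]
The last fraction is $(1+o(1))(n/K^2)^2$, and $\log\zeta=-(1+o(1))K^2/n$. Since
$\lambda\sim K^2/n$, this matches the upper bound in the exponent.

\emph{The right-hand inequality in (ii).} It is trivial unless $n>25K^2$. In that case take
$N=\lfloor n/(2K)\rfloor$. Then $K\le N\le n-K$ and $N-K+1\ge n/(3K)$. Also
\[
\zeta\ge1-\frac{(K-1)N}{n-K+1}\ge\frac12,
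\]
so $\kappa\le2/r$. By \eqref{eq:instance},
\[
1-\Reg(K,n)\le r+\frac{K\kappa}{N-K+1}\le r+\frac{6K^2}{nr}.
\]
The choice $r=\sqrt6\,K/\sqrt n<1$ gives $2\sqrt6\,K/\sqrt n\le5K/\sqrt n$. \qed

\section{Proof of Proposition~\ref{prop:center}}
\label{app:center}

Put $\bar w_i(P)=0$ for $i\notin P$. The centered weights sum to zero, so the update is the
vector $\bar w(P)$ itself. Lemma~\ref{lem:noise} provides a path with
$\dot x=\E[\bar w(P)]$ and $x-\theta\to0$.

By \eqref{eq:layer}, the weights within a pool are a nondecreasing function of the reward.
So $\bar w_j(P)>0$ only if $P$ contains an item of reward below $R_j$. If $1\in P$, then
$R_1>R_2$ makes $w_1(P)$ strictly larger than every other weight. As there are finitely
many pools, there is $\beta'\in(0,1)$ such that $\bar w_1(P)\ge c$ and
$\bar w_j(P)\le\beta'\bar w_1(P)$ whenever $1\in P$ and $j\ne1$. Hence
\begin{equation}
\dot x_1\ge c\Pr(1\in P),\qquad
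\dot x_j\le\beta'\dot x_1+C\sum_{k:\,R_k<R_j}\Pr(k\in P,\ 1\notin P)\quad(j\ne1).
\label{eq:center}
\end{equation}

We show by induction from the lowest reward that $x_j\le\beta'x_1+C$ for all $j\ne1$.
Suppose this holds for every $k$ with $R_k<R_j$. For those $k$ we have
$p_k/p_1\le Ce^{-(1-\beta')x_1}$, which is bounded because $x_1$ is nondecreasing.
Lemma~\ref{lem:swap} and \eqref{eq:center} give
\[
\Pr(k\in P,\ 1\notin P)\le Ce^{-(1-\beta')x_1}\Pr(1\in P)
\le Ce^{-(1-\beta')x_1}\,\dot x_1 .
\]
The right side has a finite integral over $[0,\infty)$. Integrating the second inequality
in \eqref{eq:center} completes the induction.

Thus $p_j/p_1\le Ce^{-(1-\beta')x_1}$ for every $j\ne1$. In particular
$\Pr(1\in P)\ge p_1\ge c$, so $x_1$ grows at least linearly, and $1-p_1\le Ce^{-ct}$. \qed

\end{document}
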